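# A SHORT PROOF OF BEAMFORMING DUALITY UNDER PER-ANTENNA POWER CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Yu and Lan showed that minimizing the per-antenna power margin of a downlink with single-antenna users and SINR targets is dual to an uplink power minimization with uncertain diagonal noise. This paper gives a short, self-contained proof. The key observation is that the first-order conditions of the nonconvex downlink problem already certify global optimality: a Hermitian matrix that is nonnegative on a hyperplane, and has a null vector outside it, is positive semidefinite. The proof uses no conic reformulation, semidefinite relaxation, convex duality theorem, Perron–Frobenius theory or matrix inverse. The channel is arbitrary, and the noise may be singular provided that the uplink minimum is read as an infimum. For achievable targets, we show that the Lagrangian dual of the downlink is the uplink minimax problem, that the duality gap is zero, and that optimal transmit beamformers are optimal receivers. For unachievable targets, both problems have infinite value.

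## 1. INTRODUCTION

Uplink-downlink duality turns the design of transmit beamformers, which affect all users at once, into the design of receive beamformers, which can be chosen one user at a time. For a sum-power constraint, it was developed in [3]-[5]. Yu and Lan [1], [2] extended it to per-antenna power constraints. Their dual uplink has the same SINR targets as the downlink, but its noise covariance is the worst member of a convex set of diagonal matrices.

In this paper, we prove the theorem of [1] directly from the quadratic SINR constraints. The downlink Lagrangian contains one Hermitian matrix per user. Stationarity says that the user's beamformer is a null vector of this matrix, and a two-line argument then shows that the matrix is positive semidefinite. This is strong duality. Two elementary comparisons of power vectors identify the dual problem with the uplink.

The earlier proofs known to us all pass through an auxiliary problem. The proof in [1], [2] rewrites the SINR constraints as second-order cones, following [6], [7]. It then applies convex strong duality and transfers the multipliers back to the quadratic constraints. To reach the uplink it reverses the SINR inequalities, a step that [2] treats through the MMSE receiver. Another route is to relax the problem to a semidefinite program and prove the relaxation tight, as in [6]. A third is to merge the power constraints into one weighted constraint and use sum-power duality [8], [9]. In [9], the weights again come from the conic reformulation. Even for a sum-power constraint, the tutorial [10] obtains the sufficiency of the Karush-Kuhn-Tucker (KKT) conditions from that reformulation, following [7].

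Several ingredients below are borrowed. The Lagrangian, and the idea of raising dual powers until the constraints are tight, come from [1]. The multiplier rule is Fritz John's [11], with the usual nearest-point proof. The largest-ratio comparison is the device used for uniqueness in power control [12]. The null-vector fact is elementary linear algebra. KKT conditions of a nonconvex problem have also been used recently for the different question of capacity-region duality [13]. The contribution here is to use the null-vector fact in place of the auxiliary problem. The same fact also settles the case of singular noise.

## 2. DUALITY FROM FIRST-ORDER CONDITIONS

A base station with $N$ antennas serves $K$ single-antenna users. User $i$ receives

$$y_i=\sum_{j=1}^K (\mathbf h_i^H\mathbf w_j)\,u_j+z_i, \tag{1}$$

where $\mathbf h_i\in\mathbb C^N$ is its channel, $\mathbf w_j\in\mathbb C^N$ is the beamformer of user $j$, the symbols $u_j$ are independent with unit power, and $z_i$ is noise of variance $\sigma^2>0$. Fix SINR targets $\gamma_i>0$ and antenna budgets $P_n>0$. For $W=[\mathbf w_1,\dots,\mathbf w_K]$, put

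$$p_n(W)=\sum_j |[\mathbf w_j]_n|^2,\qquad s_i(W)=\frac{|\mathbf h_i^H\mathbf w_i|^2}{\gamma_i}-\sum_{j\ne i}|\mathbf h_i^H\mathbf w_j|^2 .$$

User $i$ meets its target exactly when $s_i(W)\ge\sigma^2$. The downlink problem is therefore

$$\alpha^\star=\min_{\alpha\ge0,\,W}\ \alpha\quad\text{s.t.}\quad p_n(W)\le\alpha P_n\ \ \forall n,\qquad s_i(W)\ge\sigma^2\ \ \forall i. \tag{2}$$

Call the targets *achievable* if (2) is feasible. In that case the minimum is attained, by compactness, and $\alpha^\star>0$. Every feasible $W$ has $\mathbf h_i^H\mathbf w_i\neq0$.

In the uplink with noise covariance $Q$, user $i$ has power $\lambda_i\ge0$ and receiver $\mathbf v_i$. The least total power is

$$U(Q)=\inf_{\lambda,\,\mathbf v_i}\ \sigma^2\sum_i\lambda_i\quad\text{s.t.}\quad\frac{\lambda_i|\mathbf h_i^H\mathbf v_i|^2}{\sum_{j\ne i}\lambda_j|\mathbf h_j^H\mathbf v_i|^2+\mathbf v_i^HQ\mathbf v_i}\ge\gamma_i\ \ \forall i. \tag{3}$$

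A positive numerator over a zero denominator counts as $+\infty$, and a zero numerator never meets a target. Section 3 shows why an infimum is needed. With $\Phi=\mathrm{diag}(P_1,\dots,P_N)$, the minimax problem of [1] is

$$\max_{Q\in\mathcal Q}U(Q),\qquad \mathcal Q=\{Q=\mathrm{diag}(q_1,\dots,q_N)\succeq0:\ \mathrm{tr}(Q\Phi)\le1\}. \tag{4}$$

Both links are described by the matrices

$$A_i(Q,\lambda)=Q+\sum_{j\ne i}\lambda_j\mathbf h_j\mathbf h_j^H-\frac{\lambda_i}{\gamma_i}\mathbf h_i\mathbf h_i^H .$$

The $i$th constraint of (3) says that its numerator is positive and $\mathbf v_i^HA_i\mathbf v_i\le0$. In particular, it holds whenever $\mathbf v_i^HA_i\mathbf v_i<0$. In the opposite direction, $A_i\succeq0$ says that no receiver gives user $i$ an SINR above $\gamma_i$. The uplink problem with reversed inequalities is thus

$$D(Q)=\sup_{\lambda\ge0}\ \sigma^2\sum_i\lambda_i\quad\text{s.t.}\quad A_i(Q,\lambda)\succeq0\ \ \forall i. \tag{5}$$

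**Theorem 1** *Suppose that the targets are achievable.*

*(a) Problems (2) and (4) have the same Lagrangian, up to a scaling of the receivers. The Lagrangian dual of (2) is $\max_{Q\in\mathcal Q}D(Q)$, and $D(Q)=U(Q)$ for every $Q\in\mathcal Q$. Hence this dual is the minimax problem (4).*

*(b) The maximum in (4) is attained and equals $\alpha^\star$.*

*(c) Let $W$ be any optimal downlink solution. For every $Q\in\mathcal Q$, the infimum in (3) with the receivers fixed at $\mathbf v_i=\mathbf w_i$ is at most $\alpha^\star$. In particular, these receivers are optimal for every worst-case $Q$.*

*Proof:* Give the constraints of (2) multipliers $q_n,\lambda_i\ge0$. Collecting the terms in each $\mathbf w_i$, the Lagrangian is

$$\begin{aligned}L&=\alpha+\sum_nq_n(p_n-\alpha P_n)+\sum_i\lambda_i(\sigma^2-s_i)\\&=\sigma^2\sum_i\lambda_i+\alpha\big(1-\mathrm{tr}(Q\Phi)\big)+\sum_i\mathbf w_i^HA_i(Q,\lambda)\mathbf w_i .\end{aligned} \tag{6}$$

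Its infimum over $\alpha\ge0$ and $W$ is $\sigma^2\sum_i\lambda_i$ if $Q\in\mathcal Q$ and all $A_i\succeq0$, and is $-\infty$ otherwise. So the dual of (2) is the maximization of $D$ over $\mathcal Q$. In (4), give the trace constraint the multiplier $\alpha$ and the constraint $\mathbf v_i^HA_i\mathbf v_i\le0$ the multiplier $\delta_i$. The resulting Lagrangian is (6) with $\mathbf w_i=\sqrt{\delta_i}\,\mathbf v_i$.

Now fix an optimal $W$. We use two facts, valid for every diagonal $Q\succeq0$ and every $\lambda\ge0$. The first is weak duality, obtained by setting $\alpha=0$ in (6) and using $s_i\ge\sigma^2$:

$$\sigma^2\sum_i\lambda_i+\sum_i\mathbf w_i^HA_i(Q,\lambda)\mathbf w_i\ \le\ \sum_nq_np_n(W)\ \le\ \alpha^\star\,\mathrm{tr}(Q\Phi). \tag{7}$$

It shows that the feasible set of (5) is compact, and that $D\le\alpha^\star$ on $\mathcal Q$. The second is the null-vector fact:

$$A_i\mathbf u=0\ \text{ and }\ \mathbf h_i^H\mathbf u\ne0\quad\Longrightarrow\quad A_i\succeq0. \tag{8}$$

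Indeed, any $\mathbf x$ can be written as $c\,\mathbf u+\mathbf y$ with $\mathbf h_i^H\mathbf y=0$. Then $\mathbf x^HA_i\mathbf x=\mathbf y^HA_i\mathbf y\ge0$, because the only negative term of $A_i$ vanishes on $\mathbf y$.

*Step 1: $D(Q)=\alpha^\star$ for some $Q\in\mathcal Q$.* Regard the $N+K$ functions $p_n-\alpha^\star P_n$ and $\sigma^2-s_i$ as functions on $\mathbb R^{2NK}$. They are nonpositive at $W$. No point makes them all negative, since $\alpha^\star$ could then be lowered. Take the gradients at $W$ of those that vanish at $W$, and let $d$ be the shortest vector in their convex hull. Each of these gradients has inner product at least $\|d\|^2$ with $d$. If $d\ne0$, a small step along $-d$ would make all $N+K$ functions negative. Hence $d=0$.

There are therefore weights $q_n,\lambda_i\ge0$, not all zero, for which the weighted sum of the functions has zero gradient and zero value at $W$. This sum is $L-\alpha^\star$ with $\alpha=\alpha^\star$, so (6) gives

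$$A_i(Q,\lambda)\mathbf w_i=0\ \ \forall i,\qquad \sigma^2\sum_i\lambda_i=\alpha^\star\,\mathrm{tr}(Q\Phi).$$

As the weights are not all zero, both sides of the last equation are positive. Rescale so that $\mathrm{tr}(Q\Phi)=1$. By (8), every $A_i\succeq0$, so $D(Q)=\alpha^\star$.

*Step 2: $D(Q)\le U(Q)$.* Let $\lambda$ be feasible for (5), and let $(\mu,\mathbf v_i)$ be feasible for (3), so that all $\mu_i>0$. We show that $\lambda\le\mu$ componentwise. Otherwise $t=\max_i\lambda_i/\mu_i>1$. Let $S$ be the set of indices attaining this maximum. For $i\in S$,

$$\begin{aligned}0\le\mathbf v_i^HA_i(Q,\lambda)\mathbf v_i&\le\mathbf v_i^H\big[A_i(Q,\lambda)-tA_i(Q,\mu)\big]\mathbf v_i\\&=-(t-1)\,\mathbf v_i^HQ\mathbf v_i-\sum_{j\notin S}(t\mu_j-\lambda_j)|\mathbf h_j^H\mathbf v_i|^2\le0 .\end{aligned}$$

If $Q$ is positive definite, this is already a contradiction. In general all the terms vanish, so $A_i(Q,\lambda)\mathbf v_i=0$, $Q\mathbf v_i=0$, and $\mathbf h_j^H\mathbf v_i=0$ for $j\notin S$. Let $\lambda^S$ be $\lambda$ with the entries outside $S$ set to zero. Then $A_i(0,\lambda^S)\mathbf v_i=0$, so $A_i(0,\lambda^S)\succeq0$ by (8). For $i\notin S$, the matrix $A_i(0,\lambda^S)$ has no negative term and is also positive semidefinite. Now (7) with zero noise gives $\sum_{i\in S}\lambda_i\le0$, contradicting $\lambda_i=t\mu_i>0$.

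*Step 3: $U(Q)\le D(Q)$.* For $0<\epsilon\le1$, let $\lambda^\epsilon$ solve (5) with noise $Q+\epsilon I$. Raising $\lambda_i$ decreases only the $i$th matrix. So no $A_i(Q+\epsilon I,\lambda^\epsilon)$ is positive definite, or $\lambda_i^\epsilon$ could be raised. Each therefore has a unit null vector $\mathbf v_i$, and

$$\mathbf v_i^HA_i(Q,\lambda^\epsilon)\mathbf v_i=-\epsilon<0 .$$

Thus $(\lambda^\epsilon,\mathbf v_i)$ is feasible for (3), and $U(Q)\le\sigma^2\sum_i\lambda_i^\epsilon$. By (7), the $\lambda^\epsilon$ are bounded. Any limit point as $\epsilon\to0$ is feasible for (5) with noise $Q$, so $U(Q)\le D(Q)$. This proves (a) and (b).

For (c), maximize $\sum_i\lambda_i$ over $\lambda\ge0$ subject only to $\mathbf w_i^HA_i(Q+\epsilon I,\lambda)\mathbf w_i\ge0$ for all $i$. By (7), the feasible set is compact, and on it $\sigma^2\sum_i\lambda_i\le\alpha^\star+\epsilon\,\alpha^\star\mathrm{tr}\,\Phi$. As in Step 3, every constraint is tight at a maximizer. There $\mathbf w_i^HA_i(Q,\lambda)\mathbf w_i=-\epsilon\|\mathbf w_i\|^2<0$, so $(\lambda,\mathbf w_i)$ is feasible for (3). Let $\epsilon\to0$. $\square$

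The simplification lies in (8). It does the work of the conic reformulation, the convex duality theorem and the transfer of multipliers. Steps 2 and 3 replace the MMSE formula and the appeal to sum-power duality. Note also that Step 1 needs $W$ to be only locally optimal, so it shows that every local minimum of (2) is global. Unachievable targets are treated in the appendix.

## 3. SOLVING THE DOWNLINK FROM THE UPLINK

Assume that the targets are achievable. Let $Q$ be a worst-case noise, and let $\lambda$ solve (5) for this $Q$. By Step 2, every feasible uplink power vector dominates $\lambda$. Since $U(Q)=D(Q)$, every minimizing sequence of powers in (3) converges to $\lambda$. So the uplink determines $\lambda$.

For any optimal $W$, (7) now forces $\mathbf w_i^HA_i\mathbf w_i=0$, and hence $A_i\mathbf w_i=0$. With $R=Q+\sum_j\lambda_j\mathbf h_j\mathbf h_j^H$, this reads

$$R\,\mathbf w_i=\Big(1+\frac1{\gamma_i}\Big)\lambda_i(\mathbf h_i^H\mathbf w_i)\,\mathbf h_i . \tag{9}$$

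Suppose that $R$ is invertible, as it is when $Q$ is positive definite. Then (9) shows that $\lambda_i>0$ and that $\mathbf w_i$ is a multiple of the MMSE receiver $R^{-1}\mathbf h_i$. The pair $(\lambda,\mathbf w_i)$ meets every uplink target with equality, so the infimum in (3) is attained. Conversely, any optimal uplink solution has powers $\lambda$ and satisfies $\mathbf v_i^HA_i\mathbf v_i\le0$. Hence $A_i\mathbf v_i=0$, and $\mathbf v_i$ is also a multiple of $R^{-1}\mathbf h_i$. The optimal transmit and receive beamformers thus coincide up to scaling. Once these directions are known, (2) is a linear program in $\alpha$ and the $K$ beam powers.

When $R$ is singular, Theorem 1 still holds, but both attainment and the converse can fail. Take $N=3$, $K=2$, $\sigma=1$, $P_n=1$, and

$$\mathbf h_1=(1,0,0)^T,\qquad \mathbf h_2=(0,1,1)^T,\qquad \gamma_1=2,\qquad\gamma_2=1 .$$

Here $\alpha^\star=2$. The receivers $\mathbf v_i=\mathbf h_i$ give $U(Q)\le2q_1+(q_2+q_3)/4$, so the only worst-case noise is $Q=\mathrm{diag}(1,0,0)$. For this noise, user 1 needs power $2$, while user 2 can use any positive power. The infimum in (3) is therefore not attained. The receivers $\mathbf v_1=\mathbf h_1$ and $\mathbf v_2=(0,3,-2)^T$ give the same infimum, yet a downlink beam along $\mathbf v_2$ needs power at least $9$ on the second antenna. So the infimum in (3), and the one-sided form of part (c), cannot be avoided in general.

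## 4. CONCLUSION

For achievable SINR targets, per-antenna beamforming duality follows from the first-order conditions of the downlink problem in its original form. Each user's dual matrix has a single negative rank-one term, so stationarity implies dual feasibility. The same observation handles singular uplink noise, and no rank assumption on the channel is needed.

## 5. APPENDIX

We show that if the targets are not achievable, then $D(Q_0)=U(Q_0)=\infty$ for $Q_0=\Phi^{-1}/N\in\mathcal Q$, where $\inf\emptyset=\infty$. Thus (2), its dual and (4) again have the same value. For positive definite noise, Step 2 does not use achievability, so it suffices to prove $D(Q_0)=\infty$.

If some $\mathbf h_i=0$, then $\lambda_i$ is unconstrained in (5) and the claim is clear. Otherwise, sending all users along one vector that is orthogonal to no $\mathbf h_i$ gives positive SINRs. So the targets $\tau\gamma_i$ are achievable for small $\tau>0$. Let $\tau_0\le1$ be the supremum of such $\tau$. Scaling $W$ up strictly increases every positive SINR, so $\tau_0$ itself is not achievable. By compactness, the optimal value $\alpha^\star(\tau)$ tends to infinity as $\tau\uparrow\tau_0$.

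For $\tau<\tau_0$, Step 1 gives a pair $(Q,\lambda)$ that is dual feasible for the targets $\tau\gamma_i$ and has value $\alpha^\star(\tau)$. Replacing $\tau\gamma_i$ by $\gamma_i$, and $Q$ by $\Phi^{-1}\succeq Q$, only increases each $A_i$. Hence $\lambda/N$ is feasible for (5) with noise $Q_0$ and the original targets. It follows that $D(Q_0)\ge\alpha^\star(\tau)/N\to\infty$.

## 6. REFERENCES

[1] W. Yu and T. Lan, "Downlink Beamforming with Per-Antenna Power Constraints", *IEEE Workshop Signal Proc. Advances in Wireless Comm. (SPAWC)*, 2005.

[2] W. Yu and T. Lan, "Transmitter Optimization for the Multi-Antenna Downlink with Per-Antenna Power Constraints", *IEEE Trans. Signal Proc.*, vol. 55, no. 6, pp. 2646-2660, 2007.

[3] F. Rashid-Farrokhi, K. J. R. Liu and L. Tassiulas, "Transmit Beamforming and Power Control for Cellular Wireless Systems", *IEEE J. Sel. Areas Comm.*, vol. 16, no. 8, 1998.

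[4] E. Visotsky and U. Madhow, "Optimum Beamforming Using Transmit Antenna Arrays", *IEEE Veh. Tech. Conf. (VTC)*, 1999.

[5] M. Schubert and H. Boche, "Solution of the Multiuser Downlink Beamforming Problem with Individual SINR Constraints", *IEEE Trans. Veh. Tech.*, vol. 53, no. 1, pp. 18-28, 2004.

[6] M. Bengtsson and B. Ottersten, "Optimal and Suboptimal Transmit Beamforming", in *Handbook of Antennas in Wireless Communications*, L. C. Godara, Ed., CRC Press, 2001.

[7] A. Wiesel, Y. C. Eldar and S. Shamai, "Linear Precoding via Conic Optimization for Fixed MIMO Receivers", *IEEE Trans. Signal Proc.*, vol. 54, no. 1, pp. 161-176, 2006.

[8] L. Zhang, R. Zhang, Y.-C. Liang, Y. Xin and H. V. Poor, "On Gaussian MIMO BC-MAC Duality with Multiple Transmit Covariance Constraints", arXiv:0809.4101, 2008.

[9] L. Miretti, R. L. G. Cavalcante, E. Björnson and S. Stańczak, "UL-DL Duality for Cell-free Massive MIMO with Per-AP Power and Information Constraints", arXiv:2301.06520, 2023.

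[10] E. Björnson, M. Bengtsson and B. Ottersten, "Optimal Multiuser Transmit Beamforming: A Difficult Problem with a Simple Solution Structure", *IEEE Signal Proc. Mag.*, 2014, arXiv:1404.0408.

[11] F. John, "Extremum Problems with Inequalities as Subsidiary Conditions", in *Studies and Essays Presented to R. Courant on his 60th Birthday*, Interscience, 1948.

[12] R. D. Yates, "A Framework for Uplink Power Control in Cellular Radio Systems", *IEEE J. Sel. Areas Comm.*, vol. 13, no. 7, pp. 1341-1347, 1995.

[13] K. Shen and W. Yu, "Lagrangian Duality of Capacity Regions of Broadcast and Multiple-Access Channels", arXiv:2612.44370.
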